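# Mean-field spectral gaps and cutoff for self-tuning hybrid Markov chains

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: 60J05 (60J22, 60K35, 65C05)

Keywords and phrases: Hybrid sampler, ensemble sampler, spectral gap, cutoff, propagation of chaos.

**Abstract**

An ensemble sampler is a hybrid Markov chain on $N$ copies of a state space. Each copy is updated by a $\pi$-reversible kernel, tuned by a fixed number of randomly chosen other copies. Drawing the tuning points from $\pi$ instead gives a single "mean-field" kernel, with spectral gap $\bar\gamma$. We prove that the spectral gap per sweep of the ensemble is non-decreasing in $N$, and is either always zero or equal to $\bar\gamma-O(1/N)$. We then run the ensemble in continuous time, from independent draws with a bounded density relative to $\pi$, assuming that it is irreducible for one value of $N$. We prove that it mixes in $O(\log N)$ sweeps, uniformly over such starts with a given bound, if and only if $\bar\gamma>0$. In that case it has a total variation cutoff at $(\log N)/(2\bar\gamma)$ sweeps, and we identify the whole convergence profile. This holds even if no finite ensemble is geometrically ergodic.

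## 1 Introduction

A basic aim of Markov chain Monte Carlo theory is to deduce the convergence of a large algorithm from that of simple chains. Roberts and Rosenthal (1997, Theorem 3.1) showed that a hybrid sampler inherits geometric ergodicity from the Gibbs sampler when its coordinate updates converge uniformly in the remaining coordinates. Quantitative versions (Qin, Ju and Wang, 2023; Kwon, Jones and Qin, 2026) likewise depend on the worst coordinate update. Ascolani, Roberts and Zanella (2024) relax this for warm starts, using conductance bounds.

The counterexample of Roberts and Rosenthal (1997, Proposition 3.1) has two independent coordinates, each of which sets the step size of the other. Many practical algorithms have this form, with $N$ coordinates, called walkers. They include adaptive direction sampling (Gilks, Roberts and George, 1994), differential evolution (ter Braak, 2006) and the stretch move (Goodman and Weare, 2010). Their worst update can be arbitrarily poor. They are designed in the hope that what matters is the *average* update, in which the tuning walkers are drawn from the target. In this paper we prove that this average determines the convergence rate of a large ensemble.

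We first consider spectral gaps (Theorem 2.1). If one ensemble size is geometrically ergodic, then the gap per sweep increases to the gap $\bar\gamma$ of the averaged kernel, with error $O(1/N)$.

Our main result (Theorem 3.1) needs only that one ensemble size be irreducible. It concerns the total variation distance of the entire ensemble, run in continuous time from independent warm starts. We show that logarithmic mixing is equivalent to $\bar\gamma>0$, and that there is then a cutoff at $(\log N)/(2\bar\gamma)$ sweeps. Moreover, the distance to stationarity is asymptotically that of $N$ independent draws from a nonlinear one-walker evolution, uniformly in time. This applies to the counterexample just mentioned. Throughout, the target and the kernels stay fixed as $N\to\infty$.

Large-ensemble limits of particular samplers were studied by Clarté, Diez and Feydy (2022) and by Lindsey, Weare and Zhang (2022). Tan and Chen (2026) prove geometric ergodicity for an ensemble Langevin method. Albert, Scheidegger and Kavetski (2026) observe numerically that the gain per sweep levels off as the ensemble grows. Cutoff is well understood for independent copies of a chain (Barrera, Lachaud and Ycart, 2006), and for particular mean-field spin systems (Levin, Luczak and Peres, 2010). We know of no earlier cutoff theorem for general ensemble samplers. Ours requires no smoothness, convexity, weak interaction or logarithmic Sobolev inequality.

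Several of our tools are adapted from elsewhere. Averaging over subsystems is familiar from Kac's walk (Carlen, Carvalho and Loss, 2003; Caputo, 2008). The estimates by degree are modelled on the theory of the Bose gas (Lewin, Nam, Serfaty and Solovej, 2015). The change of variables in Lemma 3.3 is the expansion in correlation errors used by Paul, Pulvirenti and Simonella (2019). The Appendix uses the relative entropy method (Yau, 1991; Jabin and Wang, 2018; for jumps, Lim, Lu and Nolen, 2020), in a form that needs no lower bound on the density.

## 2 Spectral gaps of ensemble samplers

Let $\pi$ be a non-degenerate probability measure on a countably generated space $\mathcal X$. Fix $r\ge1$ and put $q=r+1$. Let $\{Q_p:p\in\mathcal X^r\}$ be a jointly measurable family of $\pi$-reversible Markov kernels. Unmarked norms are $L^2$ norms or the associated operator norms, and $\|\mu-\nu\|_{\rm var}=\sup_A|\mu(A)-\nu(A)|$. Constants $C$ do not depend on $N$.

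**Definition 2.1** *For $N\ge q$, the ensemble sampler $P_N$ on $\mathcal X^N$ chooses distinct indices $i,j_1,\dots,j_r$ uniformly at random, and updates $x_i$ using $Q_p$ with $p=(x_{j_1},\dots,x_{j_r})$. Its mean-field kernel is $\bar Q=\int Q_p\,\pi^r(dp)$.*

Thus $P_N$ is a random-scan hybrid sampler, reversible with respect to $\pi^N$. Put
$$H=H_N=N(I-P_N),\qquad \bar L=I-\bar Q,\qquad \bar H=\sum_{i=1}^N\bar L_i,$$
where $\bar L_i$ acts on coordinate $i$. Let $\gamma_N$ and $\bar\gamma$ be the infima of the spectra of $H_N$ and $\bar L$ on functions of mean zero. Then $\gamma_N$ is the spectral gap per sweep of $N$ updates. By Roberts and Rosenthal (1997, Theorem 2.1), geometric ergodicity of $P_N$ implies $\gamma_N>0$, and that of $\bar Q$ implies $\bar\gamma>0$.

**Theorem 2.1** *We have $\gamma_q\le\gamma_{q+1}\le\dots\le\bar\gamma$. If $\gamma_k>0$ for some $k$, then for all $N\ge k$,*
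$$\gamma_N\ge\bar\gamma-C/N\qquad\text{and}\qquad\|H^{-1}-\bar H^{-1}\|\le CN^{-1/2}.$$
*The inverses are taken on functions of mean zero, and $C$ depends only on $r$, $k$ and $\gamma_k$.*

The proof uses the Hoeffding decomposition. Let $E_i$ integrate out $x_i$ with respect to $\pi$, and let $M=\sum_i(I-E_i)$. The space $L^2(\pi^N)$ is the orthogonal sum, over $T\subseteq\{1,\dots,N\}$, of the ranges $L^2_T$ of $\prod_{i\in T}(I-E_i)\prod_{i\notin T}E_i$. On $L^2_T$ we have $M=|T|$. We call $|T|$ the *degree*, and write $\Pi_n$ for the projection onto degree $n$. Note that $\bar H$ preserves degrees, and that $\bar H\ge\bar\gamma M$.

For an operator $A$ on $L^2(\pi^q)$, let $[A]$ be $N$ times the average of its copies acting on ordered $q$-tuples of distinct coordinates. Call $A_{ab}=\Pi_aA\Pi_b$ the *blocks* of $A$.

**Lemma 2.1** *The operator $[A_{ab}]$ changes the degree by $a-b$. If $F$ has degree $n$ and $G$ has degree $n'$, then (with $0^0=1$)*
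$$|\langle G,[A_{ab}]F\rangle|\le2^q\|A_{ab}\|\,N\,(n'/N)^{a/2}(n/N)^{b/2}\,\|F\|\,\|G\|.\tag{1}$$
*For all $F,G$ of mean zero and $2\le j\le a+b$, with $C$ depending only on $r$,*
$$|\langle G,[A_{ab}]F\rangle|\le C\|A_{ab}\|\,N^{1-j/2}\,\|M^{j/4}F\|\,\|M^{j/4}G\|.\tag{2}$$

**Proof:**
The copy of $A_{ab}$ on a tuple $U$ commutes with $E_i$ for $i\notin U$, which gives the first claim. It involves only the components of $F$ with $|T\cap U|=b$, and those of $G$ with $|T\cap U|=a$. For $|T|=n$ and uniformly random $U$, the event $|T\cap U|=b$ has probability at most $2^q(n/N)^b$. Cauchy–Schwarz now gives (1).

If $n,n'\ge1$ and $|n-n'|\le q$, then $n/n'$ lies between $1/(q+1)$ and $q+1$. Since also $n,n'\le N$, the right side of (1) is at most $C\|A_{ab}\|N^{1-j/2}(nn')^{j/4}\|F\|\|G\|$. Summing over $n$ gives (2). □

Let $L$ be the operator on $L^2(\pi^q)$ which applies $I-Q_{(x_2,\dots,x_q)}$ to the first coordinate. Then $H=[L]$ and $\bar H=[\bar L_1]$. Both $L$ and $\bar L_1$ are self-adjoint and annihilate functions not depending on $x_1$. They have the same bilinear form on functions of $x_1$ alone. Hence
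$$(L-\bar L_1)_{ab}=0\quad\text{unless } a,b\ge1\text{ and }a+b\ge3.\tag{3}$$

**Proof of Theorem 2.1:**
Test functions of $x_1$ alone give $\gamma_N\le\bar\gamma$. Next, $H_N$ is $N/k$ times the average of the copies of $H_k$ on sets $U$ of $k$ coordinates. Each copy is at least $\gamma_k(I-\prod_{i\in U}E_i)$. A random $U$ meets a non-empty $T$ with probability at least $\max(k,|T|)/N$. Therefore
$$\gamma_N\ge\gamma_k\qquad\text{and}\qquad H\ge\kappa M,\quad\text{where }\kappa=\gamma_k/k.$$

Suppose $\kappa>0$. Let $F$ have mean zero, and put $F_n=\Pi_nF$. Then
$$\langle MF,HF\rangle-\langle M^{1/2}F,HM^{1/2}F\rangle=\tfrac12\sum_{n,n'}(\sqrt n-\sqrt{n'})^2\langle F_{n'},HF_n\rangle.$$
Only terms with $|n-n'|\le q$ occur. By (1), $|\langle F_{n'},HF_n\rangle|\le C\sqrt{nn'}\|F_n\|\|F_{n'}\|$, so the sum has modulus at most $C\|F\|^2$. Thus
$$\kappa\|MF\|^2\le\|MF\|\|HF\|+C\|F\|^2.$$
Since $\|F\|\le\|MF\|$ and $\|F\|\le\|HF\|/\kappa$, we get $\|MH^{-1}\|\le C$. Also $\|M\bar H^{-1}\|\le1/\bar\gamma$.

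Put $V=H-\bar H$ and $\Delta=H^{-1}-\bar H^{-1}=-H^{-1}V\bar H^{-1}$. By (3), and (2) with $j=3$, we obtain $\|\Delta\|\le CN^{-1/2}$. Furthermore $\Pi_1V\Pi_1=0$ and $\|V\Pi_1\|\le CN^{-1/2}$. The identity
$$\Delta=-\bar H^{-1}V\bar H^{-1}+\bar H^{-1}VH^{-1}V\bar H^{-1}$$
then gives $\|\Pi_1\Delta\Pi_1\|\le C/N$.

Finally, $\bar H\ge2\bar\gamma$ on degrees two and higher. So if $\|F\|=1$ and $y=\|F-F_1\|$, then
$$\langle F,H^{-1}F\rangle\le\frac1{\bar\gamma}-\frac{y^2}{2\bar\gamma}+\frac CN+\frac{Cy}{\sqrt N}\le\frac1{\bar\gamma}+\frac{C'}N.$$
As $\gamma_N\le\bar\gamma\le2$, the result follows. □

**Remark 2.1** *Suppose $\gamma_k>0$, and let $\varphi\in L^2(\pi)$ have mean zero. In continuous time, the asymptotic variance of $F=N^{-1/2}\sum_i\varphi(x_i)$ is $2\langle F,H^{-1}F\rangle$. By the bound on $\Pi_1\Delta\Pi_1$, this is within $C\|\varphi\|^2/N$ of the mean-field value $2\langle\varphi,\bar L^{-1}\varphi\rangle$.*

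## 3 Cutoff for ensemble samplers

The hypothesis $\gamma_k>0$ can fail for every $k$. The example is that of Roberts and Rosenthal (1997, Proposition 3.1), with $1+p^2$ taken as a standard deviation.

**Proposition 3.1** *Let $\pi$ be standard normal and $r=1$. Let $Q_p$ be the random walk Metropolis kernel with normal increments of standard deviation $1+p^2$. Then every $P_N$ is $\phi$-irreducible and $\bar\gamma>0$, but $\gamma_N=0$ for all $N$.*

**Proof:**
Irreducibility holds because the proposal densities are positive. For $|p|\le1$, the proposal density of $Q_p$ is at least half that of $Q_0$, so $\bar L\ge\frac12\pi([-1,1])(I-Q_0)$. Since $Q_0$ is geometrically ergodic (Jarner and Hansen, 2000), we have $\bar\gamma>0$. On $[R,2R]^N$, every acceptance probability is $O(1/R)$. Testing with the indicator of this set and letting $R\to\infty$ gives $\gamma_N=0$. □

We shall see that this failure does not affect large ensembles with warm starts. We assume only the following.

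**(A)** *For some $k\ge q$, either $P_k$ is $\phi$-irreducible or $\gamma_k>0$.*

Fix $B>1$, and let $\mathcal W$ be the set of probability densities $h\le B$ with respect to $\pi$. Start the walkers independently with density $h\in\mathcal W$, and update each at rate one. At time $t$ the chain has made a Poisson$(Nt)$ number of steps of $P_N$, so $t$ counts sweeps. Its law $\mu_t$ has density $f_t=e^{-tH}h^{\otimes N}$. Put
$$d_N(h,t)=\|\mu_t-\pi^N\|_{\rm var},\qquad d_N(t)=\sup_{h\in\mathcal W}d_N(h,t).$$

For a density $u$, let $Q^u=\int Q_p\,u^{\otimes r}(p)\,\pi^r(dp)$. The *mean-field flow* is defined by
$$u_t'=w_t-u_t,\qquad w_t=Q^{u_t}u_t,\qquad u_0=h.$$
Equivalently, $u_t=e^{-t}h+\int_0^te^{s-t}w_s\,ds$. Picard iteration gives a unique solution, which is $C^1$ in $L^\infty(\pi)$ and continuous in $h$. It consists of densities with $\inf h\le u_t\le B$. Write $\nu_t=u_t\pi$ and $\varepsilon_t=\|u_t-1\|$.

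**Theorem 3.1** *Under (A), the following are equivalent.*

*(i) $\bar\gamma>0$.*

*(ii) There is $b<\infty$ with $\liminf_Nd_N(b\log N)<1$.*

*(iii) There is $b_*\in(0,\infty)$ such that $d_N(b\log N)\to1$ for $0<b<b_*$, and $d_N(b\log N)\to0$ for $b>b_*$.*

*When they hold, $b_*=1/(2\bar\gamma)$, and*
$$\lim_{N\to\infty}\ \sup_{h\in\mathcal W}\ \sup_{t\ge0}\ \Big|\,d_N(h,t)-\|\nu_t^N-\pi^N\|_{\rm var}\Big|=0.\tag{4}$$

The proof has two stages. At a fixed time, we show that $f_t$ is close to $u_t^{\otimes N}$ times a correction of bounded norm and degree $o(N)$. Once the flow is near equilibrium, the mean-field gap alone removes such a correction. We begin with the flow.

Since $(u_t-1)'=-(I-Q^{u_t})(u_t-1)$, the function $\varepsilon_t$ is non-increasing. Also $\|u_t'\|\le2\varepsilon_t$ and $\varepsilon_t\ge e^{-2t}\varepsilon_0$. As $\|Q^u-\bar Q\|\le r\|u-1\|_1$, we have
$$\|u_t'+\bar L(u_t-1)\|\le r\varepsilon_t^2.\tag{5}$$

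Condition (A) is used only through the fact that
$$\delta(s):=\sup_{|g|\le1}{\rm Var}_{\pi^k}(e^{-sH_k}g)\to0\quad\text{as }s\to\infty.$$
This is clear if $\gamma_k>0$. If $P_k$ is $\phi$-irreducible, then $e^{-H_k}$ is $\phi$-irreducible and aperiodic. It therefore converges in total variation from almost every point (Tierney, 1994, Theorem 1), and dominated convergence applies. The inequality $1-e^{-2s\lambda}\le2s\lambda$ then gives a weak Poincaré inequality (cf. Röckner and Wang, 2001):
$${\rm Var}_{\pi^k}(g)\le2s\langle g,H_kg\rangle+\delta(s)\|g\|_\infty^2.\tag{6}$$

**Lemma 3.1** *Assume (A). The following hold uniformly over $h\in\mathcal W$.*

*(a) $\varepsilon_t\to0$. If $\bar\gamma>0$, then $\varepsilon_{t+s}\le Ce^{-\bar\gamma s}\varepsilon_t$ for all $s,t\ge0$.*

*(b) For each $\tau>0$, $\pi(u_\tau<\eta)\to0$ as $\eta\to0$.*

**Proof:**
(a) Take $g=u_t^{\otimes k}$ in (6). Its variance is at least $\varepsilon_t^2$. Using $u_t^2\le Bu_t$ in the coordinates not being updated, we get $2\langle g,H_kg\rangle\le-kB^{k-1}(\varepsilon_t^2)'$. Integrating in time, and using monotonicity and $\varepsilon_0^2\le B$, gives
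$$\varepsilon_t^2\le skB^k/t+\delta(s)B^{2k}.$$
This proves the first claim. By (5), $\varepsilon_t'\le-(\bar\gamma-r\varepsilon_t)\varepsilon_t$. If $\bar\gamma>0$, it follows that $\int_0^\infty\varepsilon_t\,dt$ is uniformly bounded. Gronwall's inequality gives the second claim.

(b) For $s<t$ we have $u_t\ge e^{s-t}u_s$, and hence $w_t\ge e^{q(s-t)}w_s$. The integral equation then gives $u_t\ge c\max(u_s,w_s)$, where $c>0$ depends only on $r$ and $t-s$.

The density of $\nu_s^kP_k$ is an average of terms $Q_pu_s(x_i)\prod_{j\ne i}u_s(x_j)$. The part of such a term on $\{w_s(x_i)<\zeta\}$ has mass at most $\zeta$. Elsewhere the term is at most $B\zeta^{-1}c^{-k}u_t^{\otimes k}$. Optimizing over $\zeta$ gives
$$\nu_s^kP_k(\psi)\le C\,\nu_t^k(\psi)^{1/2}\qquad\text{for }0\le\psi\le1.$$
Iterating over $n$ equal subintervals of $[0,\tau]$ gives $\nu_0^kP_k^n(\psi)\le C_n\nu_\tau^k(\psi)^{2^{-n}}$. This also holds for $n=0$.

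Take $\psi=\mathbf 1\{u_\tau(x_1)<\eta\}$, so that $\nu_\tau^k(\psi)\le\eta$. For fixed $s$, the Poisson mixture $\nu_0^ke^{-sH_k}(\psi)$ then tends to zero uniformly as $\eta\to0$. It differs from $\pi(u_\tau<\eta)$ by at most $(B^k\delta(s))^{1/2}$, and $s$ is arbitrary. □

**Lemma 3.2** *Assume (A), and fix $\tau,\eta>0$. There is $R<\infty$ with the following property. For any sequence $h=h_N\in\mathcal W$, there are functions $g_N$ such that*
$$\|g_N\|_{L^2(\nu_\tau^N)}\le R,\qquad1-\eta\le\nu_\tau^N(g_N)\le1,\qquad\limsup_N\|f_\tau-g_Nu_\tau^{\otimes N}\|_1\le\eta,$$
*and the Hoeffding decomposition of $g_N$ with respect to $\nu_\tau^N$ has maximal degree $o(N)$.*

**Proof:**
Drop the subscript $\tau$. Write $P=P_N$ and $m=u^{\otimes N}$; by Lemma 3.1(b), $m>0$ almost everywhere. Proposition 4.1 in the Appendix gives $\int f\log(f/m)\,d\pi^N\le C$. Hence $\mu(f>Rm)\le(C+1)/\log R$, which is at most $\eta$ for large $R$. Put $g=\min(f/m,R)$, so that $\|f-gm\|_1\le\eta$.

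We claim that $f$, $m$ and $gm$ are all nearly invariant under $P$. First, $f$ is a Poisson$(N\tau)$ mixture of the densities $P^jh^{\otimes N}$. Shifting the Poisson weights by one gives $\|Pf-f\|_1\le(N\tau)^{-1/2}$.

Second, under $\nu^N$ the ratio $Pm/m$ is a U-statistic with kernel $Q_pu(x)/u(x)$ and mean one. The part of the kernel on $\{u(x)\ge\zeta\}$ is bounded by $B/\zeta$, so its U-statistic has variance $O(\zeta^{-2}/N)$. The remaining part is non-negative, with mean at most $B\pi(u<\zeta)$. By Lemma 3.1(b), $\|Pm-m\|_1\to0$.

Third,
$$P(gm)\le\min(Pf,RPm)\le gm+|Pf-f|+R|Pm-m|.$$
Since $P$ preserves integrals, $\|P(gm)-gm\|_1\to0$. This proves the claim.

Now let $X\sim\nu^N$ and $X'\sim P(X,\cdot)$. Expanding the square,
$$\mathbf E\,(g(X')-g(X))^2\le R^2\|Pm-m\|_1+2R\|P(gm)-gm\|_1\to0.$$
Since $g$ is symmetric, the left side is unchanged if $X'$ is obtained by applying $P_k$ to the first $k$ coordinates. It still tends to zero if those coordinates of $X$ are given the law $\pi^k$. Indeed, $g$ is bounded, and $\pi^k\le\zeta^{-k}\nu^k$ off a set of $\pi^k$-measure at most $k\pi(u<\zeta)$.

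Apply (6) with the other coordinates fixed, and use ${\rm Var}_{\nu^k}\le B^k{\rm Var}_{\pi^k}$. It follows that
$$\rho_N:=\mathbf E\,{\rm Var}\big(g(X)\mid X_2,\dots,X_N\big)\le\mathbf E\,{\rm Var}\big(g(X)\mid X_{k+1},\dots,X_N\big)\to0.$$
If $g^{(n)}$ is the component of $g$ of degree $n$ in $L^2(\nu^N)$, then $\sum_nn\|g^{(n)}\|^2_{L^2(\nu^N)}=N\rho_N$. Take $g_N=\sum_{n\le N\sqrt{\rho_N}}g^{(n)}$. It has the same mean as $g$, and $\|g-g_N\|^2_{L^2(\nu^N)}\le\sqrt{\rho_N}$. □

For the second stage we change variables, so that $u_t^{\otimes N}$ becomes the constant function. On $L^2(\pi)$ define
$$S_tv=v-\pi(v)(u_t-1),\qquad\text{so that}\qquad S_t^{-1}v=v+\pi(v)(u_t-1).$$
These operators preserve integrals, and $S_tu_t=1$. Write $\mathbf S_t=S_t^{\otimes N}$. Differentiating shows that $f'=-Hf$ is equivalent, for $G=\mathbf S_tf$, to
$$G'=-[K_t]G,\qquad K_t=S_t^{\otimes q}\,L\,(S_t^{-1})^{\otimes q}+u_t'(x_1)E_1.$$

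If $c$ is constant and $\pi(v)=0$, then $\|S_t^{-1}(c+v/\sqrt2)\|^2\le(1+2\varepsilon_t^2)c^2+\|v\|^2$. Taking tensor powers gives
$$\|\mathbf S_t^{-1}G\|\le e^{N\varepsilon_t^2}\,\|2^{M/2}G\|.\tag{7}$$

Without a gap for $H$ we cannot control degrees comparable to $N$, so we truncate them. The next lemma uses neither (A) nor $\bar\gamma>0$.

**Lemma 3.3** *There is $C_1$, depending only on $r$ and $B$, with the following property. Let $0<\alpha\le1$ and $\varepsilon_\tau^2\le\alpha/4$, and let $\Pi=\sum_{n\le\alpha N}\Pi_n$. Let $G_\tau=\Pi G_\tau$ have mean $c\in[0,1]$. For $t\ge\tau$, solve $G_t'=-\Pi[K_t]G_t$, and put $\tilde f_t=\mathbf S_t^{-1}G_t$.*

*(a) Let $\beta\ge0$, and let $\theta_t\in[B^{-1/2},4]$ be Lipschitz with $\theta_t'/\theta_t\le\bar\gamma-C_1\sqrt\alpha-\beta$. On the interval where $\theta$ is defined,*
$$\|\theta_t^M(G_t-c)\|\le e^{-\beta(t-\tau)}\|\theta_\tau^M(G_\tau-c)\|+C_1\int_\tau^te^{-\beta(t-s)}\varepsilon_s\,ds.$$

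*(b) We have*
$$\|\tilde f_t-e^{-(t-\tau)H}\tilde f_\tau\|\le C_1Ne^{-\alpha N/11}\int_\tau^t\|2^MG_s\|\,ds.$$

**Proof:**
We have $\|K_t-L\|\le C\varepsilon_t$. Every function in the range of $K_t$ has mean zero, so the blocks of $K_t$ with $a=0$ vanish. In particular, $G_t$ has mean $c$ for all $t$.

The block with $(a,b)=(1,0)$ also vanishes. To see this, note that $K_t1=S_t^{\otimes q}Lu_t^{\otimes q}+u_t'(x_1)$. The first marginal of $Lu_t^{\otimes q}$ is $u_t-w_t=-u_t'$, and its other one-coordinate marginals are zero. These marginals are unchanged by $S_t^{\otimes q}$. So all one-coordinate marginals of $K_t1$ are zero.

Thus $K_t-L$ has blocks only with $a+b\ge2$. Now write
$$[K_t]=\bar H+[L-\bar L_1]+[K_t-L].$$
Conjugation by $\theta^M$ multiplies each block by the bounded factor $\theta^{a-b}$. Let $F=\Pi F$ have mean zero, so that $\|M^{3/4}F\|^2\le\sqrt{\alpha N}\langle F,MF\rangle$. Apply (2) with $j=3$ to the second term, as (3) permits, and with $j=2$ to the third. Since $\varepsilon_t\le\sqrt\alpha$, we obtain
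$$\langle F,\theta^M[K_t]\theta^{-M}F\rangle\ge(\bar\gamma-C_1\sqrt\alpha)\langle F,MF\rangle.$$
Also $[K_t]1=[K_t-L]1$ involves only blocks with $b=0$ and $a\ge2$. So (1) gives $\|\theta^M[K_t]1\|\le C_1\varepsilon_t$.

For $F_t=\theta_t^M(G_t-c)$, these bounds give
$$\tfrac12\tfrac d{dt}\|F_t\|^2\le-\beta\langle F_t,MF_t\rangle+C_1\varepsilon_t\|F_t\|\le-\beta\|F_t\|^2+C_1\varepsilon_t\|F_t\|,$$
which proves (a).

For (b), note that $\tilde f_t'+H\tilde f_t=\mathbf S_t^{-1}(I-\Pi)[K_t]G_t$. By (7), and since $\|2^M[K_t]2^{-M}\|\le CN$, this has norm at most
$$e^{\alpha N/4}\,2^{-\alpha N/2}\,CN\,\|2^MG_t\|\le CNe^{-\alpha N/11}\|2^MG_t\|.$$
Duhamel's formula gives (b), because $e^{-tH}$ is a contraction. □

**Proposition 3.2** *Assume (A) and $\bar\gamma>0$. Let $h=h_N\in\mathcal W$ and $t=t_N\le N$ be such that $N\varepsilon_t^2$ is bounded. Then $\|\mu_t-\nu_t^N\|_{\rm var}\to0$.*

**Proof:**
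Fix $\alpha\in(0,1]$ with $C_1\sqrt\alpha\le\bar\gamma/2$, and put $\beta=\bar\gamma/4$. Passing to subsequences, we may assume that $t_N\to\infty$ or that $t_N$ is bounded.

Suppose $t_N\to\infty$. By Lemma 3.1(a), choose $\tau>0$ with $\varepsilon_\tau^2\le\alpha/4$ for all $h\in\mathcal W$. Given $\eta>0$, take $R$ and $g_N$ from Lemma 3.2, and set $G_\tau=\mathbf S_\tau(g_Nu_\tau^{\otimes N})$. Its mean $c$ lies in $[1-\eta,1]$.

The map $\varphi\mapsto S_\tau(\varphi u_\tau)$ from $L^2(\nu_\tau)$ to $L^2(\pi)$ fixes constants. It sends functions of mean zero to functions of mean zero, with norm at most $\sqrt B$. Hence $G_\tau$ has maximal degree $o(N)$, and
$$\|B^{-M/2}G_\tau\|\le R,\qquad\|2^MG_\tau\|\le e^{o(N)}.$$

We apply Lemma 3.3(a) twice. With $\theta\equiv2$, it gives $\sup_{s\ge\tau}\|2^MG_s\|\le e^{o(N)}$. Since $t\le N$, the error in Lemma 3.3(b) tends to zero. As $e^{-sH}$ contracts $L^1$, we get $\limsup_N\|f_t-\tilde f_t\|_1\le\eta$.

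With $\theta_s=\min(2,B^{-1/2}e^{\beta(s-\tau)})$, it gives for large $N$
$$\|2^M(G_t-c)\|\le Re^{-\beta(t-\tau)}+C_1\int_\tau^te^{-\beta(t-s)}\varepsilon_s\,ds\to0.$$
Since $N\varepsilon_t^2$ is bounded, (7) yields $\|\tilde f_t-cu_t^{\otimes N}\|\to0$. Thus $\limsup_N\|f_t-u_t^{\otimes N}\|_1\le2\eta$, and $\eta$ is arbitrary.

If $t_N$ is bounded, then $\varepsilon_0\le e^{2t}\varepsilon_t\to0$. Take $\tau=0$, $G_0=1$ and $\theta\equiv2$. Lemma 3.3 gives $\|2^M(G_t-1)\|\to0$ and $\|f_t-\tilde f_t\|\to0$, and (7) again finishes the proof. □

**Proof of Theorem 3.1:**

$(i)\Longrightarrow(4)$: Write $\bar d_N(h,t)=\|\nu_t^N-\pi^N\|_{\rm var}$. Both $d_N(h,t)$ and $\bar d_N(h,t)$ are non-increasing in $t$, since in each case the law evolves by Markov kernels preserving $\pi^N$. Also $\int(\sqrt{u_t}-1)^2d\pi\ge\varepsilon_t^2/(4B)$. The product formulas for the Hellinger affinity and for $\chi^2$ therefore give
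$$1-e^{-N\varepsilon_t^2/(8B)}\le\bar d_N(h,t)\le\tfrac12\big(e^{N\varepsilon_t^2}-1\big)^{1/2}.\tag{8}$$

Take any sequence $(h_N,t_N)$. At time $t=N$, both distances tend to zero, by Lemma 3.1(a), (8) and Proposition 3.2. So we may assume $t_N\le N$. Along a subsequence on which $N\varepsilon_{t_N}^2$ is bounded, Proposition 3.2 applies directly.

Along a subsequence on which $N\varepsilon_{t_N}^2\to\infty$, fix $y>0$. For large $N$ there is $t\in(t_N,N)$ with $N\varepsilon_t^2=y$. Applying Proposition 3.2 there shows that both distances at time $t_N$ are at least $1-e^{-y/(8B)}-o(1)$. Hence both tend to one. This proves (4).

$(i)\Longrightarrow(iii)$: By Lemma 3.1(a), $\varepsilon_t\le Ce^{-\bar\gamma t}$ uniformly over $\mathcal W$. With (4) and (8), this settles the case $b>1/(2\bar\gamma)$.

If $b<1/(2\bar\gamma)$, choose $\lambda\in(\bar\gamma,2\bar\gamma)$ with $2b\lambda<1$. Let $\Gamma$ be the spectral projection of $\bar L$ for $[\bar\gamma,\lambda]$. Choose a bounded $\varphi$ of mean zero with $\Gamma\varphi\ne0$, and put $h=1+\zeta\varphi$, which is in $\mathcal W$ for small $\zeta>0$. By (5) and Lemma 3.1(a),
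$$e^{\lambda t}\|\Gamma(u_t-1)\|\ge\zeta\|\Gamma\varphi\|-r\int_0^\infty e^{\lambda s}\varepsilon_s^2\,ds\ge\zeta\|\Gamma\varphi\|-C\zeta^2.$$
Fix $\zeta$ so small that the right side is positive. Then $N\varepsilon_{b\log N}^2\to\infty$, and (4) and (8) give $d_N(b\log N)\to1$.

$(iii)\Longrightarrow(ii)$: This is clear.

$(ii)\Longrightarrow(i)$: Suppose $\bar\gamma=0$. Fix $b>0$ and put $t=b\log N$. Choose a bounded $\varphi$ with $\pi(\varphi)=0$, $\|\varphi\|=1$ and $\langle\varphi,\bar L\varphi\rangle\le1/(8b)$. Let $h=1+N^{-1/4}\varphi$, which is in $\mathcal W$ for large $N$. By (5) and Jensen's inequality,
$$\sqrt N\,\nu_t(\varphi)\ge N^{1/4}\langle\varphi,e^{-t\bar L}\varphi\rangle-rt\ge N^{1/8}-rt\to\infty.$$

Apply Lemma 3.3 with $\tau=0$, $G_0=1$, $\alpha=4N^{-1/2}$, $\beta=0$ and $\theta_s=4e^{-C_1\sqrt\alpha\,s}$. For large $N$ we have $\theta_s\ge2$ on $[0,t]$. We conclude that $\|G_t\|$ is bounded, and that $\|f_t-\tilde f_t\|$ decays faster than any power of $N$.

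Let $Y=N^{-1/2}\sum_i(\varphi(x_i)-\nu_t(\varphi))$. The adjoint of $S_t^{-1}$ is $v\mapsto v+\langle u_t-1,v\rangle$. It fixes constants and sends $\varphi-\nu_t(\varphi)$ to $\varphi$. Hence
$$(\mathbf S_t^{-1})^*Y^2=N^{-1}\sum_{i\ne j}\varphi(x_i)\varphi(x_j)+O(1),$$
which is bounded in $L^2(\pi^N)$. So $\langle Y^2,\tilde f_t\rangle$ is bounded. Since $Y^2\le CN$, so is $\mu_t(Y^2)$.

Thus $N^{-1/2}\sum_i\varphi(x_i)$ tends to infinity in probability under $\mu_t$. Under $\pi^N$ it has mean zero and variance one. Therefore $d_N(b\log N)\to1$ for every $b$, and (ii) fails. □

Combining (4), (8) and Lemma 3.1(a) shows that each start has its own cutoff, with a window of bounded width.

**Corollary 3.1** *Assume (A) and $\bar\gamma>0$. Let $h\ne1$ be a bounded density, and let $t_N=\inf\{t:\varepsilon_t\le N^{-1/2}\}$. Then $t_N\le(\log N)/(2\bar\gamma)+O(1)$, and*
$$\lim_{s\to\infty}\liminf_Nd_N(h,t_N-s)=1,\qquad\lim_{s\to\infty}\limsup_Nd_N(h,t_N+s)=0.$$

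**Remark 3.1**

*1. The sampler of Proposition 3.1 has a cutoff at $(\log N)/(2\bar\gamma)$, although it is not geometrically ergodic for any $N$.*

*2. Let $\pi$ have a positive density on $\mathbb R^d$. Differential evolution with normal jitter uses the Metropolis proposal $x\pm a(p_1-p_2)+\sigma\xi$, with a random sign, $\sigma>0$ and $\xi$ standard normal. Condition (A) holds. The kernel $\bar Q$ is a random walk Metropolis kernel whose increment density is bounded below on the unit ball. Comparing Dirichlet forms, $\bar\gamma>0$ whenever the Metropolis algorithm with increments uniform on that ball is geometrically ergodic. Jarner and Hansen (2000) give conditions for this.*

*3. Take any family $Q_p$, for example the stretch move, and replace it by $(1-\eta)Q_p+\eta Q_*$. Here $0<\eta<1$, and $Q_*$ is any $\pi$-reversible, geometrically ergodic kernel. Then $\gamma_q>0$, so both theorems apply. The limiting gap is at least $1-\eta$ times the mean-field gap of the original family, however slow $Q_*$ may be.*

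*4. Condition (A) cannot be omitted. Let $\pi$ be uniform on $\{0,1\}$, let $Q_0=I$, and let $Q_1$ draw from $\pi$. Then $\bar\gamma=1/2$, but the ensemble started from $h=2\cdot\mathbf 1_{\{0\}}$ never moves.*

## 4 Appendix: A relative entropy bound

Here we prove the estimate used in Lemma 3.2. It holds for every family $Q_p$, without (A).

We use Bernstein's inequality in a separable Hilbert space (Pinelis, 1994). If $\xi_j$ are independent and centred, with $\|\xi_j\|\le a$ and $\sum_j\mathbf E\|\xi_j\|^2\le v$, then
$$\mathbf P\Big(\Big\|\sum_j\xi_j\Big\|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2v+2ay/3}\Big).\tag{9}$$

**Proposition 4.1** *For all $h\in\mathcal W$, $N\ge q$ and $t\ge0$, the relative entropy $D(t)$ of $\mu_t$ with respect to $\nu_t^N$ satisfies $D(t)\le2e^{116qBt}$.*

**Proof:**
We may assume $\inf h>0$. The general case follows by applying the bound to $(1-\zeta)h+\zeta$ and letting $\zeta\to0$, since relative entropy is jointly lower semicontinuous. All densities below are then bounded away from zero and infinity, so we may differentiate.

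Drop the subscript $t$, and put $g=f/u^{\otimes N}$ and $n=\lfloor N/q\rfloor$. Divide the coordinates $x_{n+1},\dots,x_{qn}$ into $r$-tuples $p_1,\dots,p_n$. Set
$$\hat Q=\frac1n\sum_{j=1}^nQ_{p_j},\qquad\hat w=\hat Qu,\qquad\ell=\log(\hat w/w).$$
Write $x^{i,y}$ for $x$ with $x_i$ replaced by $y$. Since $f$ and $g$ are symmetric,
$$D'=\frac Nn\sum_{i=1}^n\int\Big[\int\hat Q(x_i,dy)\log\frac{g(x^{i,y})}{g(x)}-\frac{w(x_i)}{u(x_i)}+1\Big]\mu(dx).$$
Apply the inequality $\log z\le e^{-\ell(y)}z-1+\ell(y)$. By reversibility, $\nu\hat Q=\hat w\pi$, and so
$$\int\mu(dx)\int\hat Q(x_i,dy)\,e^{-\ell(y)}\frac{g(x^{i,y})}{g(x)}=\int\frac{w(x_i)}{u(x_i)}\,\mu(dx).$$
The terms containing $1/u$ therefore cancel, leaving
$$D'\le\frac Nn\,\mu(W),\qquad W=\sum_{i=1}^n\hat Q\ell(x_i).\tag{10}$$

We next bound the upper tail of $W$ under $\nu^N$. Fix $s>0$ and put $\eta=s/n$. Then $\ell\le\ell_1+\ell_2$, where
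$$\ell_1=\log\frac{\hat w+\eta}{w+\eta},\qquad\ell_2=\log\Big(1+\frac\eta w\Big).$$
Let $W_1$ and $W_2$ be the corresponding sums, so that $W\le W_1+W_2$.

The function $\ell_2$ is not random. The sum $W_2=n^{-1}\sum_{i,j}Q_{p_j}\ell_2(x_i)$ is an average, over cyclic shifts of $j$, of sums of $n$ independent terms (Hoeffding's device). Jensen's inequality gives
$$\mathbf Ee^{W_2}\le\Big(\int we^{\ell_2}\,d\pi\Big)^n=(1+\eta)^n\le e^s.$$
Hence $\mathbf P(W_2>2s)\le e^{-s}$.

Put $\chi^2=\int(\hat w-w)^2/(w+\eta)\,d\pi$. Conditionally on $p_1,\dots,p_n$, Jensen's inequality gives
$$\mathbf E(e^{W_1}\mid p_1,\dots,p_n)\le\Big(\int\frac{(\hat w+\eta)^2}{w+\eta}\,d\pi\Big)^n=(1+\eta+\chi^2)^n.$$
Hence $\mathbf P(W_1>2s+n\chi^2)\le e^{-s}$.

Finally, $n\chi=\|\sum_j\xi_j\|$, where the $\xi_j=(Q_{p_j}u-w)/\sqrt{w+\eta}$ are independent and centred in $L^2(\pi)$. Each $Q_pu$ is a density bounded by $B$, and its expectation is $w$. So $\mathbf E\|\xi_j\|^2\le B$ and $\|\xi_j\|^2\le2B/\eta$. Taking $y=5\sqrt{Bns}$ in (9) gives $\mathbf P(n\chi^2>25Bs)\le2e^{-s}$.

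Together these bounds give $\nu^N(W>29Bs)\le4e^{-s}$ for every $s>0$. Thus $\nu^N(e^{W/(58B)})\le5$, and the entropy inequality yields $\mu(W)\le58B(D+\log5)$. Since $N/n\le2q$, (10) becomes
$$D'\le116qB\,(D+\log5).$$
As $D(0)=0$, Gronwall's inequality completes the proof. □
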